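\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\PP{\mathbb{P}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\topic}[1]{\vspace{3mm}\noindent\textsc{#1}}

\title{Why two quadratic forms are enough:\\ a regression characterization of Wishart distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent square integrable random variables in $\R^n$, $n\geq2$, neither concentrated on an affine hyperplane, such that $\E(X|X+Y)=a(X+Y)$. Let $q_1$ and $q_2$ be two quadratic forms such that $q_1$ is positive definite and $q_1+q_2$ is the square of a linear form. Assume that $\E(q_i(X)|X+Y)=b_iq_i(X+Y)$ for $i=1,2$, with $b_1\neq b_2$. We prove that if $b_2\neq a^2$, then $\R^n$ carries a simple Euclidean Jordan algebra structure for which $X$ and $Y$ are Wishart. If $b_2=a^2$, their coordinates in a suitable basis are independent and of gamma, negative binomial or hyperbolic type. The characterizations of Letac--Massam and Letac--Weso{\l}owski use $n(n+1)/2$ quadratic forms. One form is not enough.
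\end{abstract}

\section{Introduction}
Consider a simple Euclidean Jordan algebra $V$ with dimension $n$, rank $r\geq2$, Peirce constant $d$ and open cone $\Omega$. The real symmetric matrices, for which $d=1$, are the basic example. For $\sigma\in\Omega$ the Wishart distribution $\gamma_{p,\sigma}$ is defined by
\begin{equation}\label{wishart}
\int\exp(-\tr(\theta x))\,\gamma_{p,\sigma}(dx)=(\det\sigma)^{-p}\det(\sigma^{-1}+\theta)^{-p}.
\end{equation}
It exists exactly when $p>0$ lies in the Gindikin set $\{\frac d2,d,\ldots,\frac d2(r-1)\}\cup(\frac d2(r-1),\infty)$. Denote by $\PP$ the quadratic map of $V$, and attach to each $s\in V$ the forms
\begin{equation}\label{qs}
q_1^s(x)=\tfrac d2\tr^2(xs)+\tr(\PP(x)(s)s),\qquad q_2^s(x)=\tr^2(xs)-\tr(\PP(x)(s)s).
\end{equation}
By Letac and Massam (1998), independent variables $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$ satisfy
\begin{equation}\label{LM}
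\E(X|X+Y)=a(X+Y),\qquad \E(q_i^s(X)|X+Y)=b_iq_i^s(X+Y)\quad(i=1,2),
\end{equation}
where
\begin{equation}\label{abb}
a=\frac p{p+p'},\qquad b_1=a\,\frac{p+1}{p+p'+1},\qquad b_2=a\,\frac{p-d/2}{p+p'-d/2}.
\end{equation}
Letac and Weso{\l}owski (2011) found a converse in which no algebra is given in advance. Take irreducible $X$ and $Y$ with exponential moments and linear regression. If the \emph{whole} space of quadratic forms splits into at least two subspaces on which $\E(q(X)|X+Y)=b_iq(X+Y)$, with distinct $b_i$, then there are exactly two subspaces, the underlying space is a Jordan algebra, and the variables are Wishart.

This hypothesis amounts to $n(n+1)/2$ scalar quadratic regressions, which is 1540 for symmetric matrices of order 10. We ask what happens when (\ref{LM}) is known for \emph{a single} $s\in\Omega$. For matrices and $s=I_r$, the only quadratic statistics involved are then $\tr^2X$ and $\tr X^2$. The question can also be put without any algebra, because the pair $(q_1^s,q_2^s)$ has two elementary properties: the first form is positive definite, and the sum is the square of a linear form.

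We show that these two properties suffice. On an arbitrary real space of dimension $n\geq2$, the linear regression and the regressions of one such pair, with distinct constants, force irreducible square integrable variables to be Wishart on a simple Euclidean Jordan algebra. We also describe the reducible solutions. More generally, suppose that one square is split into $k$ forms, the first positive definite, whose regression constants are distinct and different from $a^2$. Then necessarily $k=2$.

The results are in Section 3, and Section 4 gives examples showing that the conditions on the pair cannot be dropped. Sections 5 and 6 contain the analytic and algebraic parts of the proof.

\section{Some history of the subject}
\textsc{Regression on the sum.} Laha and Lukacs (1960) turned regression conditions into differential equations for characteristic functions, and our proof starts in the same way. Letac and Massam (1998) characterize the Wishart distributions of a given Jordan algebra by (\ref{LM}) for all $s$. Letac and Weso{\l}owski (2008) treat one constant $b$ and a hyperplane of quadratic forms. Their main solutions have Laplace transforms which are negative powers of quadratic polynomials, a class larger than the Wishart distributions of the Lorentz cone. Bryc and Letac (2013) study a matrix valued quadratic regression for rotation invariant ensembles. In each of these multivariate works the number of scalar quadratic conditions grows with the dimension.

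\topic{Partial knowledge of a variance function.} In the presence of the linear regression, each quadratic regression gives one scalar relation between the mean and the covariance in the natural exponential family generated by $X$. Letac and Weso{\l}owski (2011) have enough relations to see that the whole variance function is homogeneous quadratic. The Jordan algebra is then supplied by the theorem of Casalis (1991). Families for which only the $n$ diagonal entries of the variance function are constrained appear in Bar-Lev et al.\ (1994) and, for $n=2$, in Matysiak (2015). We have two relations in any dimension, so Casalis' theorem is not available, and we do not use it.

\topic{Recognizing a Jordan algebra.} Our reference for Jordan algebras is Faraut and Kor\'anyi (1994), cited as F.-K. Two ideas come from the theory of Koecher and Vinberg (see F.-K., Chapter III): the product is read from the third derivative of a logarithmically homogeneous function, and the Jordan identity is deduced from derivations. Idempotents obtained by maximizing a cubic form are a standard tool for metrized algebras; see Fox and Tkachev (2024). The reflection in the $\frac12$-eigenspace of an idempotent is the Miyamoto involution of Hall, Rehren and Shpectorov (2015).

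Two recent papers also derive Jordan algebras from differential conditions. Wei (2026) recognizes products of powers of Jordan determinants among complete hyperbolic polynomials, by a fourth order condition at one point or by a Monge--Amp\`ere equation. Catrina, Derdzinski and Stan (2026) solve a full first order system for a Laplace transform. Here the unknown function is not assumed to be a polynomial or to be homogeneous, and its domain is not assumed to be a cone. These facts have to be proved from the scalar equations.

\section{Main result}
Let $V$ be a real linear space of dimension $n\geq2$. A random variable in $V$ is \emph{nondegenerate} if it is not concentrated on an affine hyperplane. It is \emph{irreducible} if there is no decomposition $V=V_1\oplus V_2$ into nonzero subspaces for which its two components are independent. Irreducible variables are nondegenerate. We keep definition (\ref{wishart}) when the Euclidean Jordan algebra is not simple. In that case $\gamma_{p,\sigma}$ is a product of Wishart distributions on the simple ideals.

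\head{Theorem 3.1} Let $q_1,\ldots,q_k$ be nonzero quadratic forms on $V$ such that $q_1$ is positive definite and
$$q_1+\cdots+q_k=\ell^2$$
for a linear form $\ell$. Let $X$ and $Y$ be independent, nondegenerate and square integrable. Assume that there are a real number $a$ and distinct real numbers $b_1,\ldots,b_k$ such that
\begin{equation}\label{hyp}
\E(X|X+Y)=a(X+Y),\qquad \E(q_i(X)|X+Y)=b_iq_i(X+Y)\quad(i=1,\ldots,k).
\end{equation}
Then $0<a<1$, the variables have exponential moments, and the following statements hold.
\begin{enumerate}
\item Suppose that no $b_i$ equals $a^2$. Then $k=2$, and $V$ has a simple Euclidean Jordan algebra structure for which $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$. The constants are given by (\ref{abb}), $\ell=\pm\tr$, and
\begin{equation}\label{forms}
q_1(x)=\frac{\frac d2\tr^2x+\tr x^2}{1+\frac d2},\qquad q_2(x)=\frac{\tr^2x-\tr x^2}{1+\frac d2}.
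\end{equation}
\item Suppose that $k=2$ and $b_2=a^2$. Then there are coordinates in which $q_1=\sum x_j^2$, $\ell=\sum x_j$, and $X_1,\ldots,X_n$ are independent. The natural exponential family generated by $X_j$ has variance function $m^2/p+\eta_j$, where $p>0$ and $\sum\eta_j=0$. The law of $Y$ is the convolution power of order $(1-a)/a$ of the law of $X$.
\item Suppose that $\ell(X)$ is bounded above or below. Then $V$ has a Euclidean Jordan algebra structure for which $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$. It is simple if and only if no $b_i$ equals $a^2$.
\end{enumerate}
In particular, if $k=2$ and $X$ is irreducible, the conclusions of part 1 hold.

\vspace{3mm}
In part 2, by Morris (1982), $X_j$ is an affine image of a gamma, negative binomial or generalized hyperbolic secant variable according as $\eta_j=0$, $\eta_j<0$ or $\eta_j>0$. Conversely, the laws in parts 1 and 2 satisfy (\ref{hyp}), since the computation leading to (\ref{psi}) below can be reversed. The classification for two forms is therefore complete.

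\head{Proof.} Give $V$ the scalar product $x\cdot y$ with $|x|^2=q_1(x)$, and use it to identify $V^*$ with $V$. Write $\ell(x)=e\cdot x$ and $q_i(x)=x\cdot Q_ix$. For a quadratic form $h$ we denote by $h(x,y)$ its polar form and by $h(\partial)$ its differential operator. Thus $q_i(\partial)F=\Tr(Q_iF'')$ and $q_1(\partial)=\Delta$. The symbol $\Tr$ stands for the trace of an endomorphism.

\topic{The differential equations.} The characteristic functions $\phi_X$ and $\phi_Y$ are $C^2$. Put $\psi=\log\phi_X$ near $0$. Multiply (\ref{hyp}) by $\exp(\ii t\cdot(X+Y))$ and take expectations. The linear condition gives $(1-a)\log\phi_X=a\log\phi_Y$. Hence $(1-a)\mathrm{Cov}\,X=a\,\mathrm{Cov}\,Y$, and so $0<a<1$. Since $\phi_{X+Y}=\exp(\psi/a)$, the quadratic conditions give
\begin{equation}\label{psi}
\Big(1-\frac{b_i}a\Big)q_i(\partial)\psi=\Big(\frac{b_i}{a^2}-1\Big)q_i(\nabla\psi).
\end{equation}
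Suppose $b_1=a$. Then $\nabla\psi\cdot\nabla\psi=0$, where the product is extended bilinearly. At $t=0$ this gives $\E X=0$. Then $\nabla\psi(t)=-(\mathrm{Cov}\,X)t+o(t)$, which is a contradiction.

So $\Delta\psi=\mu_1\nabla\psi\cdot\nabla\psi$ for a constant $\mu_1$. Evaluation at $0$ shows that $\mu_1>0$. Put $p=1/\mu_1$ and $p'=p(1-a)/a$. The function $\exp(-\psi/p)$ is harmonic near $0$, hence analytic. A law whose characteristic function is analytic at $0$ has exponential moments. This applies to both $X$ and $Y$.

Let $L(\theta)=\E\exp(-\theta\cdot X)$, and let $\Theta\ni0$ be the interior of the set where $L$ is finite. By analytic continuation, $\log L$ satisfies (\ref{psi}) on $\Theta$. Its gradient has an open image and $q_i\neq0$, so no $b_i$ equals $a$. Define
\begin{equation}\label{lambda}
u=L^{-1/p},\qquad K=-\log u,\qquad \lambda_i=p\,\frac{b_i-a^2}{a(a-b_i)}.
\end{equation}
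The $\lambda_i$ are distinct, $\lambda_1=1$, and $\lambda_i=0$ exactly when $b_i=a^2$. On $\Theta$ we have
\begin{equation}\label{system}
q_i(\partial)K=\lambda_iq_i(\nabla K),\qquad\text{that is,}\qquad u\,q_i(\partial)u=(1-\lambda_i)q_i(\nabla u).
\end{equation}
From here on we use only (\ref{system}) and the relation $L_Y=L^{p'/p}$.

\topic{Their solutions.} Let $M$ be the set of inner unit normals of $\Theta$ at the boundary points having a unique supporting hyperplane. Proposition 5.4 shows that $e\cdot c=\pm1$ for $c\in M$, and that the sign is constant under the hypothesis of part 1. The sign is also constant in part 3, because $L$ is then finite on one of the half lines $\pm\R_+e$. In both cases, after replacing $\ell$ by $-\ell$ if necessary, Theorem 6.1 applies. It gives a Euclidean Jordan algebra structure with $\tr=\ell$ such that
$$u(\theta)=\det(\theta+\theta_0)/\det\theta_0,\qquad\theta_0\in\Omega,$$
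where $V^*$ is now identified with $V$ by the trace form. Thus $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$ with $\sigma=\theta_0^{-1}$.

Under the hypothesis of part 2, Proposition 5.4 gives the required coordinates and a factorization $u=\prod u_j(\theta_j)$. Since $\Delta u=0$, the ratios $u_j''/u_j$ are constants with sum zero. Writing them as $-\eta_j/p$ gives the stated variance functions.

\topic{The forms $q_i$.} It remains to finish parts 1 and 3. We have $\nabla K=-(\theta+\theta_0)^{-1}$ and $K''=\PP(\nabla K)$. For a quadratic form $h(x)=\tr(xAx)$, with $A$ a symmetric endomorphism of $V$, put $\Psi h(x)=\Tr(A\PP(x))$. Then (\ref{system}) says that $\Psi q_i=\lambda_iq_i$. So the $q_i$ are the components of $\ell^2$ in the eigenspaces of $\Psi$.

Let $x_j$ be the component of $x$ in the $j$th simple ideal, and let $d_j$ be the Peirce constant of that ideal. Put $\ell_j=\tr x_j$ and $h_j=\tr x_j^2$. If $x_j$ has eigenvalues $\xi_\alpha$, the Peirce decomposition gives $\Tr\PP(x_j)=\sum\xi_\alpha^2+d_j\sum_{\alpha<\beta}\xi_\alpha\xi_\beta$. Therefore
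$$\Psi\ell_j^2=h_j,\qquad \Psi h_j=\tfrac{d_j}2\ell_j^2+(1-\tfrac{d_j}2)h_j,\qquad\Psi(\ell_j\ell_{j'})=0\quad(j\neq j').$$
For an ideal of rank at least two, the two forms (\ref{forms}) of that ideal are thus eigenvectors for $1$ and $-d_j/2$, and their sum is $\ell_j^2$. This agrees with Theorem 5.2 of Letac and Weso{\l}owski (2011). For an ideal of rank one, $\ell_j^2$ is itself an eigenvector for $1$.

The component of $\ell^2$ in the kernel of $\Psi$ is therefore $\sum_{j\neq j'}\ell_j\ell_{j'}$. It vanishes exactly when the algebra is simple. In that case $k=2$, (\ref{forms}) holds and $\lambda_2=-d/2$. Solving (\ref{lambda}) for $b_i$ gives (\ref{abb}). \hfill$\square$

\head{Corollary 3.2} Let $V$ be a simple Euclidean Jordan algebra of rank $r\geq2$, and fix $s\in\Omega$. Suppose that independent, nondegenerate, square integrable $X$ and $Y$ satisfy (\ref{LM}) for this $s$, with $b_1\neq b_2$. Then there is a linear bijection $A$ of $V$, preserving $q_1^s$ and $q_2^s$, such that $AX$ and $AY$ are Wishart on $V$ with the same scale parameter.

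\head{Proof.} The map $\PP(s^{1/2})$ reduces us to the case where $s$ is the unit. For the forms (\ref{forms}), the sharp inequality $\tr^2x\leq r\tr x^2$ gives $\max q_2/q_1=(r-1)/(1+rd/2)$. Since $n-1=(r-1)(1+rd/2)$, we get
\begin{equation}\label{rank}
(r-1)^2=(n-1)\max_{x\neq0}\frac{q_2(x)}{q_1(x)}.
\end{equation}
In part 2 of the theorem this maximum equals $n-1$. That case is excluded because $r<n$. So part 1 applies, and by (\ref{rank}) the new algebra has the same rank and dimension as the given one. The two are isomorphic (F.-K., Chapter V). Take for $A$ an isomorphism from the new algebra onto the given one. It preserves the two forms by (\ref{forms}). \hfill$\square$

\vspace{3mm}
The map $A$ cannot be omitted, since the hypotheses are invariant under all such maps. The next corollary reaches the conclusion of Casalis (1991) from the trace and one diagonal entry of the variance function.

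\head{Corollary 3.3} Let $F$ be a natural exponential family on Euclidean $\R^n$, $n\geq2$, not concentrated on an affine hyperplane. Suppose that, for some vector $e$ and some constants $p>0$, $\alpha\neq0$ and $\beta\neq0$, its variance function satisfies
$$\Tr V_F(m)=|m|^2/p,\qquad e\cdot V_F(m)e=\alpha|m|^2+\beta(e\cdot m)^2$$
for all means $m$. Then $F$ is a Wishart family for a simple Euclidean Jordan algebra structure on $\R^n$.

\head{Proof.} Let $u^{-p}$ be the Laplace transform of a member of $F$. The hypotheses read $\Delta u=0$ and
$$(\partial_eu)^2-u\,\partial_e^2u=p\big(\alpha|\nabla u|^2+\beta(\partial_eu)^2\big).$$
Propositions 5.1--5.3 use only the first equation. They provide a boundary point near which $u$ is analytic, with $u=0$ and $\nabla u\neq0$ at that point. If $c$ is the unit normal there, the second equation gives $\alpha=(1/p-\beta)(e\cdot c)^2$. Hence $\beta\neq1/p$, and we can rescale $e$ so that $\alpha+\beta=1/p$. Then (\ref{system}) holds with $q_2(x)=(e\cdot x)^2-|x|^2$ and $\lambda_2=p\beta\notin\{0,1\}$. The proof of part 1 of the theorem applies. \hfill$\square$

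\section{Comments}
\begin{enumerate}
\item By (\ref{rank}), the pair $(q_1,q_2)$ determines the type of the algebra without reference to $a$, $b_1$ or $b_2$. Up to linear equivalence, the pairs allowed in Theorem 3.1 depend on one real parameter, $\max q_2/q_1$. In each dimension, only finitely many of its values admit a solution.

\item Neither form suffices alone. For $q_2$, take $X$ and $Y$ with any common square integrable law on the cone $q_2=0$, and $b_2=0$. For $q_1$, let $V\subset\R^{n+1}$ be the hyperplane of vectors with sum zero, and put
$$X=\sum_{i<j}G_{ij}\,\frac{\varepsilon_j-\varepsilon_i}{j-i}.$$
Here $(\varepsilon_i)$ is the canonical basis and the $G_{ij}$ are independent standard gamma variables with shape $p$. Define $Y$ in the same way with shape $p'$. Then $u$ is proportional to a translate of the Vandermonde polynomial, which is harmonic. So the linear regression and the regression of $|x|^2$ hold. The law is irreducible, because the vectors $\varepsilon_j-\varepsilon_i$ cannot be distributed between two nonzero complementary subspaces. Its support is a polyhedral cone, so it is not Wishart.

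\item The condition $b_1\neq b_2$ is needed. The diagonal of a suitable $(2,2)$ Wishart matrix has $u=1+\theta_1+\theta_2+\frac12\theta_1\theta_2$. It satisfies (\ref{system}) for $q_1=x_1^2+x_2^2$ and $q_2=-x_2^2$, with $\lambda_1=\lambda_2=1$. This law is irreducible, and there is no simple Euclidean Jordan algebra of dimension two.

\item One square cannot be replaced by a sum of two squares. Take real $(3,3)$ Wishart matrices with $\sigma=I_3$ and discard the entry $x_{13}$. Let $s=\mathrm{diag}(1,1,0)$, $s'=\mathrm{diag}(0,1,1)$ and $q_i=q_i^s+q_i^{s'}$. These forms involve only the five remaining entries, and they satisfy (\ref{hyp}) with the constants (\ref{abb}). The form $q_1$ is positive definite on $\R^5$, and $q_1+q_2$ is a sum of two squares. However $u$ is an irreducible cubic polynomial, whereas the only simple algebra of dimension five has rank two.

\item Letac and Weso{\l}owski (2011) do not assume that one of their subspaces contains a positive definite form, although this follows from their conclusion. We do assume it. Theorem 3.1 also leaves one case unclassified: $k\geq3$, one $b_i$ equal to $a^2$, and $\ell(X)$ unbounded on both sides.
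\end{enumerate}

\section{The domain $\Theta$: the harmonic function $u$}
We keep the scalar product $q_1$, the vector $e$, the number $p>0$ and the distinct numbers $\lambda_1=1,\lambda_2,\ldots,\lambda_k$. Let $\mu$ be a positive measure not concentrated on an affine hyperplane, and put $L(\theta)=\int\exp(-\theta\cdot x)\mu(dx)$. Suppose that the interior $\Theta$ of $\{L<\infty\}$ is not empty. We call $u=L^{-1/p}$ \emph{admissible} if (\ref{system}) holds on $\Theta$.

An admissible $u$ is positive and harmonic, and $K=-\log u$ has a positive definite Hessian. Admissibility is preserved by translations and dilations of the variable, and by multiplication by positive constants.

\head{Proposition 5.1} Let $u$ be admissible.
\begin{enumerate}
\item $u$ tends to $0$ at every point of $\partial\Theta$.
\item If $B(z,\varepsilon\rho)\subset\Theta$, then $u+\rho|\nabla u|\leq A\,u(z)$ on $\Theta\cap B(z,\rho)$, where $A$ depends only on $n$ and $\varepsilon$.
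\item $\Theta$ contains no line.
\end{enumerate}

\noindent\textbf{Proof.} 1) We have $0<\|K''\|\leq\Delta K=|\nabla K|^2$, so $1/|\nabla K|$ is $1$-Lipschitz on $\Theta$. Let $\theta_0\in\partial\Theta$. By Fatou's lemma it is enough to show that $L(\theta_0)=\infty$.

Suppose that $L(\theta_0)<\infty$. Take an $n$-simplex with one vertex at $\theta_0$ and the others in $\Theta$. By dominated convergence, $K$ is continuous on it. Let $\theta$ tend to $\theta_0$ along the segment from the barycentre. The simplex contains a ball around $\theta$ of radius proportional to $|\theta-\theta_0|$, on which the oscillation of $K$ tends to $0$. Convexity then gives $|\nabla K(\theta)|=o(1/|\theta-\theta_0|)$. Consequently the limit at $\theta_0$ of the Lipschitz function $1/|\nabla K|$ is not zero.

Thus $\nabla K$ and $K''$ are bounded on the segment. By Fatou's lemma, $\exp(-\theta_0\cdot x)\mu(dx)$ has second moments. The identity $L\Delta L=(1+1/p)\nabla L\cdot\nabla L$ holds on $\Theta+\ii V$, and it extends to $\theta_0+\ii V$ by dominated convergence. So $t\mapsto L(\theta_0+\ii t)^{-1/p}$ is harmonic near $0$. As in Section 3, the tilted measure has exponential moments. This means that $\theta_0\in\Theta$, a contradiction.

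2) A positive harmonic function on $B(x,h)$ satisfies $|\nabla u(x)|\leq nu(x)/h$. Hence $|\nabla K(z)|\leq n/(\varepsilon\rho)$, and the convexity of $K$ gives
\begin{equation}\label{growth}
u(x)\leq u(z)\exp\big(n|x-z|/(\varepsilon\rho)\big),\qquad x\in\Theta.
\end{equation}
Let $x\in\Theta\cap B(z,\rho)$ be at distance $h$ from $\partial\Theta$. If $h\geq\rho$ we are done. Otherwise let $y$ be a nearest boundary point. The set $\Theta\cap B(y,2\rho)$ lies in a half ball centred at $y$. Compare $u$ with the harmonic measure of the spherical part of the boundary of this half ball. By 1) and (\ref{growth}) we get $u(x)\leq A'u(z)h/\rho$ with $A'=A'(n,\varepsilon)$. The gradient bound follows.

3) Let $(W_t)$ be a standard Brownian motion in $V$, and let $\zeta$ be the exit time of $\theta+W$ from $\Theta$. By 1), (\ref{growth}) and optional stopping,
$$u(\theta)=\E\big(u(\theta+W_t);\ \zeta>t\big).$$
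Suppose that $\Theta$ contains a line with unit direction $w$. Then $\Theta+\R w=\Theta$, and $\zeta$ depends only on the component of $\theta+W$ orthogonal to $w$. So $s\mapsto u(\theta+sw)$ is the convolution of a nonnegative function with the Gaussian density of variance $t$. Its product with $\exp(s^2/2t)$ is a Laplace transform, hence log-convex. This gives $\partial_w^2K\leq1/t$ for all $t>0$, which contradicts $K''>0$. \hfill$\square$

\vspace{3mm}
We shall use a classical fact of potential theory (see Ancona (2012), where arbitrary connected open cones are treated). \emph{On a nonempty open convex cone $C\neq V$, the positive harmonic functions which tend to $0$ on $\partial C$ are proportional.} They are homogeneous of degree $r>0$, where $r(r+n-2)$ is the first Dirichlet eigenvalue of the trace of $C$ on the unit sphere. Thus $r=1$ for a half space, and $r>1$ otherwise.

We rescale $u$ in two situations:
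\begin{itemize}
\item[(a)] $\theta_0\in\partial\Theta$, $\rho\to0$, and $C=\bigcup_{\rho>0}(\Theta-\theta_0)/\rho$ is the open tangent cone;
\item[(b)] $\theta_0\in\Theta$, $\rho\to\infty$, and $C$ is the interior of the recession cone of $\overline\Theta$, assumed to be nonempty.
\end{itemize}
In both we fix $z\in C$ and put $u_\rho(x)=u(\theta_0+\rho x)/u(\theta_0+\rho z)$.

\head{Proposition 5.2} In both situations, $u_\rho$ converges locally uniformly on $C$ to the positive harmonic function $U$ which vanishes on $\partial C$ and has $U(z)=1$. Suppose moreover that $U$ agrees on $C$ with a polynomial $P$ having no zero in $C+\ii V$. Then, for each $R>0$, the functions $u_\rho$ eventually have harmonic continuations to $B(z,R)$, and these converge uniformly to $P$.

\head{Proof.} Extend $u_\rho$ by $0$ outside its domain. These domains eventually contain any given compact subset of $C$, and eventually miss any given point outside $\overline C$. By Proposition 5.1, the extensions are uniformly bounded and uniformly Lipschitz on bounded sets. Every limit point is nonnegative, harmonic on $C$, zero outside $C$, and equal to $1$ at $z$. So it is $U$.

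The function $u_\rho^{-p}$ is a Laplace transform. It is holomorphic on the tube over its domain, and its modulus is at most its value at the real part. By Vitali's theorem, $u_\rho^{-p}\to P^{-p}$ locally uniformly on $C+\ii V$. Eventually, therefore, $u_\rho^{-p}(z+\ii t)$ has no zero for $|t|\leq3R$. On this ball $t\mapsto u_\rho(z+\ii t)-P(z+\ii t)$ is well defined and harmonic, and the maximum $\delta_\rho$ of its modulus tends to $0$.

Expand this function as $\sum h_m(t)$, with $h_m$ harmonic and homogeneous of degree $m$. The usual bound for spherical harmonics gives $|h_m(t)|\leq A_n(m+1)^n3^{-m}\delta_\rho$ for $|t|\leq R$. Hence
$$P(z+x)+\sum_m\ii^{-m}h_m(x)$$
is harmonic for $|x|<R$ and tends uniformly to $P(z+x)$. It has the same Taylor series at $0$ as $u_\rho(z+x)$. The two functions therefore agree on the intersection of their domains, which is convex. \hfill$\square$

\vspace{3mm}
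A point of $\partial\Theta$ is \emph{regular} if it has only one supporting hyperplane, and \emph{singular} otherwise.

\head{Proposition 5.3} Near a regular point, $u$ has a harmonic continuation with nonzero gradient, and $\partial\Theta$ is the analytic hypersurface $u=0$. At a singular point, $\nabla u$ tends to $0$.

\head{Proof.} Use situation (a). At a regular point, $C$ is a half space and $U$ is a linear form, which has no zero in $C+\ii V$. Proposition 5.2 with $R>|z|$ gives the continuation and shows that its gradient at $\theta_0$ is not zero. In a suitable small neighbourhood the set $\{u>0\}$ is connected, and $\Theta$ is open and closed in it by Proposition 5.1. The two sets therefore coincide there.

At a singular point, $U$ has degree $r>1$, and $u(\theta_0+\rho z/2)/u(\theta_0+\rho z)\to2^{-r}<\frac12$. Hence $u(\theta_0+\rho z)=o(\rho)$ along $\rho=2^{-j}$. Apply Proposition 5.1, 2) with centre $\theta_0+\rho z$ and radius $(|z|+1)\rho$. It shows that the supremum of $|\nabla u|$ on $\Theta\cap B(\theta_0,\rho)$ tends to $0$. \hfill$\square$

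\vspace{3mm}
Let $M$ be the set of inner unit normals at regular points. A closed convex set with nonempty interior is the intersection of its supporting half spaces at regular points (Rockafellar (1970), Theorem 18.8).

\head{Proposition 5.4}
\begin{enumerate}
\item $M$ spans $V$. Each $c\in M$ satisfies $q_i(c)=0$ for $i\geq2$, and $e\cdot c=\pm1$.
\item If no $\lambda_i$ is zero, then $e\cdot c$ is constant on $M$.
\item If $k=2$ and $\lambda_2=0$, there is an orthonormal basis in which $e=(1,\ldots,1)$ and $K=\sum K_j(\theta_j)$.
\end{enumerate}

\noindent\textbf{Proof.} 1) If $M$ did not span $V$, then $\Theta$ would contain a line. At a regular point, (\ref{system}) gives $(1-\lambda_i)q_i(c)=0$. Thus $q_i(c)=0$ for $i\geq2$, and $(e\cdot c)^2=q_1(c)=1$.

Before going on we derive a boundary identity. Work near a regular point where $e\cdot c=1$; for the other sign replace $e$ by $-e$. Define the analytic function $\tau$ by $\theta-\tau(\theta)e\in\partial\Theta$. It is concave and $\partial_e\tau=1$. Its gradient is normal to $\partial\Theta$ at $\theta-\tau(\theta)e$, and it is the inner \emph{unit} normal because $e\cdot\nabla\tau=1$. So $\nabla\tau$ takes its values in $M$. Write
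$$u=\tau\exp g,\qquad H=-\tau''\geq0,$$
with $g$ analytic, and substitute $K=-\log\tau-g$ in (\ref{system}). The terms in $\tau^{-2}$ cancel identically by 1). The terms in $\tau^{-1}$ give
\begin{equation}\label{transport}
\Tr(Q_iH)=2\lambda_i\,q_i(c,\nabla g)\qquad\text{on }\partial\Theta,\text{ where }c=\nabla\tau.
\end{equation}

2) Suppose that some $c\in M$ has $e\cdot c=1$, and let $\theta$ be a regular point with this normal. From $\partial_e\tau=1$ and $|\nabla\tau|=1$ we get $He=H\nabla\tau=0$. So $\tau$ and $\nabla\tau$ are constant along the integral curves of the field $e-\nabla\tau$. Put
$$v=e-c=\sum_{i\geq2}Q_ic.$$
Then $\theta+sv$ is a regular point with normal $c$ for $s$ in a maximal interval $[0,s_1)$ with $s_1>0$.

Differentiating $H\nabla\tau=0$ and using $\partial_eH=0$ gives $dH/ds=-H^2$. Since $H\geq0$, it is bounded on $[0,s_1)$. By (\ref{transport}),
$$\frac{dg}{ds}=\sum_{i\geq2}\frac{\Tr(Q_iH)}{2\lambda_i}$$
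is bounded too. If $s_1$ were finite, $|\nabla u|=\exp g$ would stay away from $0$. By Proposition 5.3 the endpoint would be regular, and the curve could be continued. Hence $s_1=\infty$.

So $v$ is a recession direction of $\overline\Theta$, and $c'\cdot v\geq0$ for all $c'\in M$. If $e\cdot c'=-1$, this reads $c\cdot c'\leq-1$, so that $c'=-c$. If both signs occurred we would thus have $M=\{c,-c\}$. This contradicts 1), since $n\geq2$.

3) Since $He=0$, the identity (\ref{transport}) for $i=2$ gives $\Tr H=0$, so $H=0$. The boundary is therefore flat near every regular point. By Schwarz reflection, the continuation of $u$ is odd with respect to the supporting hyperplane.

Let $\mathcal A$ be the space of quadratic forms $h$ with $h(\partial)K=0$, that is, $u\,h(\partial)u=h(\nabla u)$. It contains $q_2$, and its elements vanish on $M$. By oddness and analytic continuation, it is invariant under the reflection $S_c$ in $c^\perp$ for each $c\in M$. Put $M'=\{(e\cdot c)c:\ c\in M\}$. For $c\in M'$, the space $\mathcal A$ contains
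$$q_2(x)-q_2(S_cx)=4(c\cdot x)(e\cdot x-c\cdot x).$$
Evaluation at $c'\in M'$ gives $c\cdot c'\in\{0,1\}$. Thus $M'$ is an orthonormal basis, in which $e=(1,\ldots,1)$ and $q_2=\sum_{j\neq j'}x_jx_{j'}$. Invariance under the changes of sign shows that each $x_jx_{j'}$ with $j\neq j'$ belongs to $\mathcal A$. All mixed derivatives of $K$ vanish, and $\Theta$ is a product of intervals. \hfill$\square$

\section{The cone at infinity: the Jordan product}

\noindent\textbf{Theorem 6.1} Let $u$ be admissible, with $0\in\Theta$ and $e\cdot c=1$ for all $c\in M$. Then $V$ has a Euclidean Jordan algebra structure with $\tr=\ell$ and with the following property. When $V^*$ is identified with $V$ by the trace form, there are $\theta_0\in\Omega$ and $A>0$ such that $\Theta=\Omega-\theta_0$ and $u(\theta)=A\det(\theta+\theta_0)$.

\head{Proof.} In Steps 1--6 we show that the limit of $u$ at infinity is a Jordan determinant. In Step 7 we return to $u$.

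\topic{Step 1: a homogeneous solution.} The recession cone of $\overline\Theta$ is $\{\theta:\ c\cdot\theta\geq0\text{ for all }c\in M\}$. Its interior $C$ contains $e$ and contains no line. By Proposition 5.2, $u(\rho\theta)/u(\rho e)$ converges on $C$, as $\rho\to\infty$, to a function $U$ which is homogeneous of some degree $r>1$.

The function $U$ is admissible with domain $C$. Indeed, (\ref{system}) passes to the limit, since harmonic functions converge together with their derivatives. By the continuity theorem, $U^{-p}$ is the Laplace transform of a positive measure. The interior of its domain is exactly $C$, because $U^{-p}$ tends to infinity on $\partial C$. Since $C$ contains no line, the measure is not concentrated on an affine hyperplane.

Until Step 7, the symbols $K$, $M$, $\tau$, $g$ and $H$ refer to $U$ and $C$. As $e\in C$, we still have $e\cdot c=1$ on $M$. Put $q=\sum\lambda_iq_i$ and $\tilde q=\sum\lambda_i^2q_i$. Then (\ref{system}) and Proposition 5.4 give
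\begin{equation}\label{two}
\partial_e^2K=q(\nabla K),\qquad q(\partial)K=\tilde q(\nabla K),\qquad q=\tilde q=1\ \text{ on }M.
\end{equation}

\topic{Step 2: a new scalar product.} Let $Q=\sum\lambda_iQ_i$, $m=\nabla K(e)$ and $G=K''(e)>0$. By homogeneity, $\nabla K(te)=m/t$, $K''(te)=G/t^2$ and $Ge=-m$. Differentiating the first equation of (\ref{two}) at $e$ gives $2m=2GQm$, so $Qm=-e$. Differentiating it twice gives
$$6G=2GQG+2\,\partial_{Qm}K''(e)=2GQG+4G.$$
Hence $Q=G^{-1}$, and $q$ is positive definite.

From now on we give $V$ the scalar product $\<x,y\>=q(x,y)$, with norm $\|\cdot\|$, and we identify $V^*$ with $V$ through it. Intrinsically, $e=\ell$ and $C$ lie in $V^*$, while the gradients and $M$ lie in $V$. Their pairing is now written $\<\cdot,\cdot\>$, and $q(\partial)$ is the new Laplacian. Thus (\ref{two}) becomes
\begin{equation}\label{new}
\partial_e^2K=\|\nabla K\|^2,\qquad\Tr K''=\tilde q(\nabla K),\qquad\<e,c\>=\|c\|=\tilde q(c)=1\quad(c\in M).
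\end{equation}
Summing (\ref{transport}) with weights $\lambda_i$ gives, at regular boundary points,
\begin{equation}\label{newtransport}
\Tr H=2\tilde q(c,\nabla g).
\end{equation}
For $c\in M$ we have $\<c,e-x\>\geq1-\|x\|$. So \emph{the open unit ball centred at $e$ lies in $C$.} For each $c\in M$, its closure touches $\partial C$ at $e-c$. This point is therefore regular, with normal $c$.

\topic{Step 3: the product.} Expand $K(e-x)=\sum_{j\geq1}P_j(x)/j$, with $P_j$ homogeneous of degree $j$. By Step 2, $P_1(x)=\<e,x\>$ and $P_2(x)=\|x\|^2$. Put $x^{[j]}=\nabla P_{j+1}(x)/(j+1)$, so that $x^{[0]}=e$ and $x^{[1]}=x$.

Define a commutative product on $V$ by requiring $\<xy,z\>$ to be the symmetric trilinear form with diagonal $P_3$. Then $x^{[2]}=x^2$, and the operators $\LL(x):y\mapsto xy$ are symmetric. By homogeneity, for small $x/t$,
\begin{equation}\label{series}
K(te-x)=-r\log t+\sum_{j\geq1}\frac{P_j(x)}{jt^j},\qquad-\nabla K(te-x)=\sum_{j\geq0}\frac{x^{[j]}}{t^{j+1}}.
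\end{equation}
Comparing $\partial_tK$ with $\<e,\nabla K\>$ gives $\<e,x^{[j]}\>=P_j(x)$. For $j=2$ this shows that $e$ is the unit of the product. Euler's identity gives $\<x,x^{[j-1]}\>=P_j(x)$.

The first equation of (\ref{new}) reads $(j+1)P_j=\sum_{\alpha=0}^j\<x^{[\alpha]},x^{[j-\alpha]}\>$. For $j\geq4$, each of the four terms $\alpha=0,1,j-1,j$ equals $P_j$. Hence
\begin{equation}\label{recursion}
P_j(x)=\frac1{j-3}\sum_{\alpha=2}^{j-2}\<x^{[\alpha]},x^{[j-\alpha]}\>\qquad(j\geq4).
\end{equation}
Call any bracketed product of $j$ copies of $x$ a monomial of degree $j$. Since the operators $\LL$ are symmetric, the gradient of the scalar product of two monomials of total degree $j$ is a sum of $j$ monomials of degree $j-1$. The sum in (\ref{recursion}) has exactly $j-3$ terms. By induction,
\begin{equation}\label{convex}
x^{[j]}\text{ is a convex combination of monomials of degree }j\qquad(j\geq1).
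\end{equation}
In particular $x^{[3]}=xx^2$. If $c$ is an idempotent, then $c^{[j]}=c$ and $P_j(c)=\|c\|^2$ for all $j\geq1$. So
\begin{equation}\label{ray}
K(e-sc)=-\|c\|^2\log(1-s),\qquad-\nabla K(e-sc)=e-c+\frac c{1-s}.
\end{equation}
This holds for small $s$, and by analyticity for all $s\in[0,1)$ such that $e-sc\in C$.

\topic{Step 4: the normals are idempotents.} Let $\nu>0$ be the maximum of $P_3$ on the unit sphere, attained at $x_0$. Then $x_0^2=\nu x_0$, so $c_0=x_0/\nu$ is an idempotent. By (\ref{ray}), $e-c_0\notin C$. Hence $\|c_0\|\geq1$, that is, $\nu\leq1$. By a theorem of Banach (1938), the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Therefore
$$\|xy\|\leq\|x\|\,\|y\|.$$

Now let $c\in M$. Every monomial of degree at least two in $c$ contains the factor $c^2$, so its norm is at most $\|c^2\|$. By (\ref{convex}), $|P_j(c)|\leq\|c^2\|\leq1$ for $j\geq3$. The series of $K(e-sc)$ thus converges for $0\leq s<1$, and
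$$K(e-sc)\leq\|c^2\|\log\frac1{1-s}+O(1).$$
On the other hand $e-c\in\partial C$, so $U(e-sc)=O(1-s)$ by Proposition 5.1. Hence $\|c^2\|=1$.

The symmetric contraction $\LL(c)$ therefore preserves the norm of $c$, which implies $\LL(c)^2c=c$. Consequently $\<c^2,c\>=\<\LL(c)^2c,e\>=\<c,e\>=1$. Since $c$ and $c^2$ are unit vectors, $c^2=c$.

\topic{Step 5: their eigenvalues.} Fix $c\in M$, put $f=e-c$, and consider $\tau$ and $g$ near the regular point $f$. Let $\pi(\theta)=e-\nabla\tau(\theta)$. Recall that $\nabla\tau$ has values in $M$, and that the normal at $e-c'$ is $c'$ for every $c'\in M$. So $\pi(f)=f$ and $\pi\circ\pi=\pi$ near $f$. The differential of $\pi$ at $f$ is $H=H(f)$. It is idempotent and symmetric, so it is the orthogonal projection onto a subspace $T$.

For $v\in T$, the curve $c(t)=\nabla\tau(f-tv)$ lies in $M$, with $c(0)=c$ and $\dot c(0)=v$. Differentiating $c(t)^2=c(t)$ gives $cv=v/2$.

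For $s$ near $1$, the point $e-sc=sf+(1-s)e$ has $\tau=1-s$ and $\nabla\tau=c$. Comparison with (\ref{ray}) gives $\nabla g(f)=f$. Put $\beta=\tilde q(c,f)$. Then (\ref{newtransport}) says that
$$\dim T=2\beta.$$
Next, (\ref{series}) and $x^{[3]}=xx^2$ give
$$K''(e-x)=I+2\LL(x)+\LL(x^2)+2\LL(x)^2+O(\|x\|^3).$$
By (\ref{new}) and (\ref{ray}),
$$\Tr K''(e-sc)=\tilde q(f)+\frac{2\beta}{1-s}+\frac1{(1-s)^2}.$$
The coefficients of $s$ and $s^2$ give $\Tr\LL(c)=\beta+1$ and $\Tr\LL(c)+2\Tr\LL(c)^2=2\beta+3$. Therefore
$$\Tr\LL(c)^2=1+\tfrac12\beta=1+\tfrac14\dim T.$$
The eigenvalue $1$ on $\R c$ and the eigenvalue $\frac12$ on $T$ already account for this sum of squares. So $\LL(c)$ vanishes on $Z=(\R c\oplus T)^\perp$.

\topic{Step 6: the Jordan identity.} Let $\chi(\xi)=\xi(\xi-1)(2\xi-1)$. By Step 5, $\chi(\LL(c(t)))=0$ along each of the curves above. Differentiate at $t=0$. If $y$ and $z$ are eigenvectors of $\LL(c)$ for the same eigenvalue $\xi$, we get $\chi'(\xi)\<vy,z\>=0$, and hence $\<vy,z\>=0$. Also $\<vc,z\>=0$ for $z\in Z$.

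So the trilinear form vanishes when an odd number of its arguments lie in $T$ and the others lie in $T^\perp$. The orthogonal map
$$R_c=I-8\LL(c)+8\LL(c)^2,$$
which is $-I$ on $T$ and $I$ on $T^\perp$, therefore preserves $P_3$. It is an automorphism of the algebra.

Let $v\in T$, and let $D$ be the derivative of $R_{c(t)}R_c$ at $t=0$. Since these maps preserve $P_3$, we have $\<Dz,z^2\>=0$ for all $z$. Explicitly,
$$D=8\big(\LL(v)\LL(c)+\LL(c)\LL(v)-\LL(v)\big)R_c=8[\LL(v),\LL(c)].$$
To check the last equality, note that $\LL(v)$ maps $T$ into $T^\perp$ and $T^\perp$ into $T$. Consider its block from the eigenvalue $\xi$ of $\LL(c)$ to the eigenvalue $\xi'$, where exactly one of the two is $\frac12$. The middle expression multiplies this block by $8(\xi+\xi'-1)$ if $\xi'=\frac12$, and by $-8(\xi+\xi'-1)$ if $\xi=\frac12$. In both cases the factor is $8(\xi-\xi')$.

If instead $y\in T^\perp$, then $\LL(y)$ commutes with $R_c$ and maps $c$ into $\R c$. Being symmetric, it preserves the three eigenspaces of $\LL(c)$, so it commutes with $\LL(c)$. We have proved that
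$$\<[\LL(y),\LL(x)]z,z^2\>=0$$
for all $y,z\in V$ and all $x\in M$. Since $M$ spans $V$, this holds for all $x\in V$. The left side equals
$$\<xz,yz^2\>-\<yz,xz^2\>=\<[\LL(z^2),\LL(z)]x,y\>.$$
Thus $[\LL(z^2),\LL(z)]=0$, and $V$ is a Euclidean Jordan algebra.

Each $c\in M$ is primitive, because its eigenspace for $1$ is a line. So it lies in one simple ideal. Since $M$ spans $V$, every simple ideal contains a primitive idempotent of norm one. The simple ideals are orthogonal, and on each of them an associative scalar product is a multiple of the trace form (F.-K., Section III.4). Hence $\<x,y\>=\tr(xy)$ and $\ell=\tr$.

Jordan algebras are power associative, so (\ref{convex}) gives $x^{[j]}=x^j$ and $P_j(x)=\tr x^j$. Thus $U=\det$ near $e$, and hence on $C$. As $U$ is positive on $C$ and vanishes on $\partial C$, the cone $C$ is the component of $e$ in $\{\det\neq0\}$. That is, $C=\Omega$, and $r$ is the rank.

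\topic{Step 7: return to $u$.} The determinant has no zero in $\Omega+\ii V$, because
$$\det(x+\ii y)=\det x\,\det\big(e+\ii\PP(x^{-1/2})y\big).$$
By Proposition 5.2, $u$ has a continuation to all of $V$ which is harmonic for the original scalar product. Moreover $u(\rho\theta)/u(\rho e)\to\det\theta$ locally uniformly on $V$. If $N(\rho)$ is the maximum of $|u|$ on the ball of radius $\rho$ centred at $0$, it follows that $N(2\rho)/N(\rho)\to2^r$. So $u$ has polynomial growth, and it is a polynomial by Liouville's theorem. After division by a positive constant,
$$u=\det+u_{r-1}+\cdots+u_0,$$
with $u_j$ homogeneous of degree $j$.

Replacing $u(\theta)$ by $u(\theta-\theta_0)$ subtracts $\<\theta_0,\theta^{-1}\>$ from $u_{r-1}/\det$. The gradient of the subtracted function at $e$ is $-\theta_0$. We can therefore choose $\theta_0$ so that, after this translation, $u_{r-1}/\det$ has zero gradient at $e$. By Euler's identity it also vanishes at $e$. We claim that the translated polynomial is $\det$.

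Otherwise let $j\geq1$ be the smallest index with $u_{r-j}\neq0$, and put $w=u_{r-j}/\det$. Summing (\ref{system}) over $i$ gives $\partial_e^2\log u+\|\nabla\log u\|^2=0$, which is an identity of rational functions. The terms of degree $-j-2$ in its expansion at infinity give
\begin{equation}\label{linear}
\partial_e^2w+2\<\theta^{-1},\nabla w\>=0.
\end{equation}
Let $W$, of degree $m$, be the first nonzero term in the Taylor expansion of $y\mapsto w(e+y)$ on $e^\perp$. For $y\in e^\perp$ we have
$$w(te+y)=t^{-j-m}W(y)+O(\|y\|^{m+1}),\qquad(te+y)^{-1}=\frac et-\frac y{t^2}+O(\|y\|^2).$$
The terms of degree $m$ in $y$ in (\ref{linear}) give $(j+m)(j+m+1)-2(j+m)-2m=0$, that is,
$$(j+m)(j+m-1)=2m.$$
For $j\geq1$ and $m\geq0$, the only solutions are $(j,m)=(1,0)$ and $(1,1)$. Both are excluded by the choice of $\theta_0$. This proves the claim.

The original function is therefore $A\det(\theta+\theta_0)$. It is positive on the connected set $\Theta$ and vanishes on $\partial\Theta$, and $\Theta$ contains $te$ for all $t\geq0$. Hence $\Theta=\Omega-\theta_0$. Finally $\theta_0\in\Omega$ because $0\in\Theta$. \hfill$\square$

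\section{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

\textsc{Ancona, A.} (2012) `On positive harmonic functions in cones and cylinders.' \textit{Rev. Mat. Iberoam.} \textbf{28}, 201--230.

\textsc{Banach, S.} (1938) `\"Uber homogene Polynome in $(L^2)$.' \textit{Studia Math.} \textbf{7}, 36--44.

\textsc{Bar-Lev, S.K., Bshouty, D., Enis, P., Letac, G., Lu, I. and Richards, D.} (1994) `The diagonal multivariate natural exponential families and their classification.' \textit{J. Theoret. Probab.} \textbf{7}, 883--929.

\textsc{Bryc, W. and Letac, G.} (2013) `Meixner matrix ensembles.' \textit{J. Theoret. Probab.} \textbf{26}, 107--152.

\textsc{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.

\textsc{Catrina, F., Derdzinski, A. and Stan, A.I.} (2026) `Explicit descriptions of all 1-Meixner random vectors.' arXiv:2610.15226.

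\textsc{Faraut, J. and Kor\'anyi, A.} (1994) \textit{Analysis on Symmetric Cones.} Oxford University Press.

\textsc{Fox, D.J.F. and Tkachev, V.G.} (2024) `Algebraic constructions of cubic minimal cones.' arXiv:2410.14267.

\textsc{Hall, J.I., Rehren, F. and Shpectorov, S.} (2015) `Primitive axial algebras of Jordan type.' \textit{J. Algebra} \textbf{437}, 79--115.

\textsc{Laha, R.G. and Lukacs, E.} (1960) `On a problem connected with quadratic regression.' \textit{Biometrika} \textbf{47}, 335--343.

\textsc{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.

\textsc{Letac, G. and Weso{\l}owski, J.} (2008) `Laplace transforms which are negative powers of quadratic polynomials.' \textit{Trans. Amer. Math. Soc.} \textbf{360}, 6475--6496.

\textsc{Letac, G. and Weso{\l}owski, J.} (2011) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' \textit{Bull. Soc. Math. France} \textbf{139}, 129--144. arXiv:1004.3148.

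\textsc{Matysiak, J.} (2015) `Bivariate natural exponential families with quadratic diagonal of the variance function.' arXiv:1504.05219.

\textsc{Morris, C.N.} (1982) `Natural exponential families with quadratic variance functions.' \textit{Ann. Statist.} \textbf{10}, 65--80.

\textsc{Rockafellar, R.T.} (1970) \textit{Convex Analysis.} Princeton University Press.

\textsc{Wei, D.} (2026) `Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity.' arXiv:2609.31592.
\endgroup

\end{document}
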